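# The Price of Reclustering in Federated K-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated clustering applies $K$-means++ twice: clients compress their data into $K$ weighted points, and the server clusters these points. The scheme of Pan et al., designed for exact unlearning, has an $O(\log^2K)$ guarantee, and the two logarithms were believed to multiply. We show that whether they do depends on the dimension $d$ and on which point represents a local cluster. If clients send their seeds, as in that scheme, the worst-case expected approximation ratio is $\Theta(\log K\cdot\min\{d,\log K\})$. If they send cluster means, it is $\Theta(\log^2K)$, even on the line. If they send a uniformly random member of each cluster, it is $\Theta(\log K)$ in every dimension. For aggregation trees with $h$ levels, the three ratios are $\log K\cdot\Theta(\min\{d,\log K\})^{h-1}$, $\Theta(\log K)^h$ and $\Theta(h\log K)$. The last rule keeps both the message size and exact unlearning. Our main technical result is that weighted $K$-means++ seeds inflate the cost of any fixed set of $K$ centroids by an expected factor of only $O(d)$.

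## 1 Introduction

Exact machine unlearning requires that a model updated after a removal request have the same distribution as a retrained one. For federated clustering (FC), Pan et al. (2023) achieve this by letting each client run only the seeding phase of $K$-means++. The client reports its seeds, weighted by their cluster sizes, and the server runs $K$-means++ on all the reports. Seeds are data points, so most removals leave them in place.

Clustering twice has a price. Pan et al. prove an $O(\log^2K)$ approximation ratio and argue, without a lower bound, that this order is optimal because each round loses a factor $\log K$. The server's logarithm, however, multiplies the *optimal cost of the summaries*, and a summary can be far from the data while still being easy to cluster. This raises two questions. Do the logarithms really multiply? And which point should a client send on behalf of a cluster?

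We make four contributions, summarized in Table 1. **1)** We determine the ratio of the scheme of Pan et al. up to a constant factor. It is of order $\log^2K$ exactly when $d=\Omega(\log K)$, and of order $\log K$ in fixed dimension. **2)** We show that sending cluster means, which can only reduce a client's own cost, brings the second logarithm back in every dimension. **3)** We show that sending a random member of each cluster removes the second logarithm and preserves exact unlearning. **4)** We extend the upper and lower bounds to aggregation trees of any depth. With random members, the loss is linear in the depth, whereas the standard divide-and-conquer bound is exponential.

**Table 1:** Worst-case expected approximation ratios, with $D=\min\{d,\ln K\}$. The previous bound for the first two rows was $O(\log K)^h$.

| Representative | Clients and server ($h=2$) | $h$ levels |
|---|---|---|
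| Seed | $\Theta(D\log K)$ | $\Theta(D)^{h-1}\log K$ |
| Mean | $\Theta(\log^2K)$ | $\Theta(\log K)^h$ |
| Random member | $\Theta(\log K)$ | $\Theta(h\log K)$ |

## 2 Related Works

**Federated and divide-and-conquer clustering.** Reclustering weighted centers goes back to Guha et al. (2003), whose analysis multiplies the approximation factors of the levels. Stronger local algorithms therefore avoid repeated logarithms, but the bound stays exponential in $h$. For instance, Ailon et al. (2009) obtain $2^{O(h)}\log K$ with summaries of $O(K\log K)$ points. Ginart et al. (2019) pass unweighted means up a tree to support deletion, and Pan et al. (2023) also experiment with weighted means. The $O(\log^2K)$ bound reappears in the socially fair FC scheme of Reddy et al. (2026). We know of no earlier lower bound for composed $K$-means++ beyond that for a single run.

**Analysis of $K$-means++.** Arthur and Vassilvitskii (2007) show that one run has ratio $\Theta(\log K)$. The constant was improved by Makarychev et al. (2020) and determined by Reddy (2026). We use the average-cost potential of Dasgupta (2013) and exponential clocks as in Makarychev et al. Our lower bounds iterate the coupon-collector effect behind the single-run lower bound. Theorem 4.2 is related to the nearest-neighbor lemma of Stone (1977), which concerns independent samples and loses a factor exponential in $d$.

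**Sampling within clusters.** Uniform sampling from the parts of a rough clustering is a standard coreset technique (Chen, 2009). Coresets are more accurate than our summaries, but take many samples per cluster where we take one. Our proof that errors add across levels was inspired by the union bound of Gao (2015) for products of projections.

## 3 Preliminaries

Datasets are finite multisets in $\mathbb R^d$, and sizes count multiplicities. We write
$$\phi_c(\mathcal X;\mathbf C)=\sum_{x\in\mathcal X}\operatorname{dist}(x,\mathbf C)^2,\qquad \phi_c^*(\mathcal X)=\min_{|\mathbf C|\le K}\phi_c(\mathcal X;\mathbf C).$$
We denote by $\operatorname{Var}(A)$ the sum of squared distances from the points of $A$ to their mean, and by $H_s$ the $s$-th harmonic number.

**Seeding.** $K$-means++ draws its first seed uniformly from the data. Each later seed is drawn with probability proportional to its squared distance from the current seeds. It stops after $K$ seeds, or earlier if every location is seeded. We use two results of Arthur and Vassilvitskii (2007).

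- **(F1)** The seeds have expected cost at most $\alpha_K\phi_c^*(\mathcal X)$, where $\alpha_K=8(\ln K+2)$.
- **(F2)** Fix $A\subseteq\mathcal X$ and any current seeds, possibly none. Given that the next seed falls in $A$, the expected cost of $A$ afterwards is at most $8\operatorname{Var}(A)$.

They state (F2) for optimal clusters, but their proof applies to every subset.

**Summaries.** Assigning each point to its nearest seed, with ties going to the earliest seed, partitions the data into *cells*. A *summary* replaces each cell $S$ by $|S|$ copies of one representative. Under the rules SEED, MEAN and SAMPLE, the representative is, respectively, the seed of $S$, the mean of $S$, or an independent uniform element of $S$. A dataset with at most $K$ locations is its own summary.

**Aggregation trees.** Clients are the leaves of a tree, at level $1$, and the server is the root, at level $h\ge2$. Each non-root node sends a summary of its input to its parent, whose input is the union of the summaries it receives. The root obtains $\mathbf C_s$ by seeding followed by any number of Lloyd iterations, in which an empty cell keeps its centroid.

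A data point thus moves through positions $x=x_0,x_1,\dots,x_h$. Here $x_j$ is its representative at level $j<h$, and $x_h$ is the centroid of $\mathbf C_s$ nearest to $x_{h-1}$. The federated objective of Pan et al. is
$$\phi_f=\sum_{x\in\mathcal X}\|x-x_h\|^2\ \ge\ \phi_c(\mathcal X;\mathbf C_s).$$
For each rule, let $\mathsf R(K,d,h)$ be the supremum of $\mathbb E\phi_f/\phi_c^*(\mathcal X)$ over all trees and client datasets with $\phi_c^*(\mathcal X)>0$. Without quantization, the scheme of Pan et al. is SEED with $h=2$.

**Continuous time.** Draw the first seed at time $0$. Afterwards, let each point $x$ become a seed at rate $\operatorname{dist}(x,\mathbf C_t)^2$, where $\mathbf C_t$ is the current seed set, until all locations are seeded. If $T$ is the arrival time of the $K$-th seed, then $\mathbf C_T$ has the law of $K$-means++. A set $A$ receives seeds at rate $\psi_t(A):=\phi_c(A;\mathbf C_t)$.

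The *drift* of a quantity is its time derivative plus the sum of its possible jumps weighted by their rates. All quantities whose drift we compute are nonnegative and bounded on bounded time intervals. Nonpositive drift therefore makes them supermartingales, and optional stopping applies.

## 4 Federated Clustering with Repeated Seeding

### 4.1 Performance Analysis

**Theorem 4.1.** There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $K\ge8$, $d\ge1$ and $h\ge2$, with $D=\min\{d,\ln K\}$,
$$
\begin{aligned}
(\kappa_1D)^{h-1}\ln K&\le \mathsf R_{\rm SEED}\le(\kappa_2D)^{h-1}\ln K,\\
(\kappa_1\ln K)^h&\le \mathsf R_{\rm MEAN}\le(\kappa_2\ln K)^h,\\
\kappa_1h\ln K&\le \mathsf R_{\rm SAMPLE}\le\kappa_2h\ln K.
\end{aligned}
$$
The lower bounds use $h$ clients and $K^{O(h)}$ points. The first two also hold with $\phi_c(\mathcal X;\mathbf C_s)$ in place of $\phi_f$.

The proof is in Appendix A. The lower bounds follow a single stray point. While the seeding searches for the last uncovered clusters, the stray point has a logarithmically boosted chance of being picked, which leaves some cluster without a seed. The losses multiply if that cluster is moved to a position where it becomes stray itself.

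Under MEAN this is easy to arrange, since two merged clusters move to their midpoint. Under SEED the cluster must move onto the stray point, and only $2^{O(d)}$ separated clusters can have the same nearest neighbor. This suggests a boost of $\log 2^{O(d)}=O(d)$.

**Remark.** Pan et al. also round seeds to a grid of step $\gamma$. For $n$ data points, our argument improves their Theorem 4.1 to
$$\mathbb E\phi_f\le O(D\log K)\,\phi_c^*(\mathcal X)+O(nd\gamma^2\log K).$$
Our bounds concern worst-case expectations, and the constants are not optimized. They do not conflict with the good empirical performance of means reported in that paper.

### 4.2 Cost Inflation of Weighted Seeds

The upper bound for SEED rests on the following property of a single run.

**Theorem 4.2.** Let $K\ge2$ and let $\widehat{\mathcal X}$ be the SEED summary of $\mathcal X\subset\mathbb R^d$. For every fixed set $\mathbf C^*$ of at most $K$ centroids,
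$$\mathbb E\,\phi_c(\widehat{\mathcal X};\mathbf C^*)\le O(d)\cdot\phi_c(\mathcal X;\mathbf C^*).$$

This does not follow from the triangle inequality, because the cost of moving points to their seeds can be $\Omega(\log K)\,\phi_c^*(\mathcal X)$ even on the line. We instead split the movement according to $T\psi_T(A)$, which measures how overdue a cluster $A$ is for a seed. Clusters that are not very overdue are cheap in every dimension.

**Lemma 4.3.** Let $\mathcal X$ have more than $K\ge2$ locations, and let $\mathbf C^*$ be any set of at most $K$ centroids. Let $\mathcal A$ be the partition of $\mathcal X$ by nearest centroid in $\mathbf C^*$, with coincident points kept together. For every $\tau\ge1$,
$$\mathbb E\sum_{A\in\mathcal A}\psi_T(A)\,\mathbf 1\{T\psi_T(A)\le\tau\}\le O(\tau)\cdot\phi_c(\mathcal X;\mathbf C^*).$$

For the remaining clusters, the chance of staying unseeded next to a given seed decays exponentially in $\tau$. At $\tau=\Theta(d)$, this decay pays for a net around the seed. Appendices B and C give the proofs.

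## 5 Machine Unlearning via Resampled Representatives

### 5.1 Performance Analysis

SAMPLE is unbiased, so it does not inflate the expected cost of any fixed centroid set. The triangle inequality then gives a loss quadratic in $h$. A potential argument makes the loss linear, for any way of forming cells.

**Theorem 5.1.** Suppose that each non-root node partitions its input $\mathcal Y$ into cells, keeping coincident points together, with $\mathbb E\sum_S\operatorname{Var}(S)\le\alpha\,\phi_c^*(\mathcal Y)$. Suppose that it represents each cell by a uniform member, and that the root runs an algorithm with expected ratio $\alpha'$. Then
$$\mathbb E\phi_f\le\bigl(4(h-1)\alpha+2\alpha'\bigr)\,\phi_c^*(\mathcal X).$$

The proof is in Appendix D. With $K$ seeds per node, the ratio is at most $(4h-2)\alpha_K$. Wei (2016) shows that $2K$ seeds have expected cost $O(1)\cdot\phi_c^*$. Using $2K$ seeds at non-root nodes and $K$ at the root therefore gives ratio $O(h+\log K)$.

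### 5.2 Unlearning and Complexity Analysis

A SAMPLE summary consists of $K$ points and $K$ counts, so the quantization and secure aggregation of Pan et al. apply unchanged. Removal requests are handled as follows.

> **Algorithm 1: Unlearning a set $\mathcal X_R$ at a client**
> 1. If a seed lies in $\mathcal X_R$, keep the seeds that precede the first such seed and continue seeding on the remaining data (Algorithm 3 of Pan et al.). Recompute the cells and redraw all representatives.
> 2. Otherwise, delete $\mathcal X_R$ from the cells. Redraw a representative uniformly from its cell only if it was deleted.
> 3. Send the new summary. The client's ancestors recompute with fresh randomness.

**Lemma 5.2.** For every fixed $\mathcal X_R$, Algorithm 1 is an exact unlearning algorithm for SAMPLE.

The proof is in Appendix E. A client reseeds on exactly the same event as in the original scheme. When it does not reseed, it makes at most one additional uniform draw per removed point.

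## A Proof of Theorem 4.1

### A.1 Upper Bounds

Let $\mathbf C^*$ be optimal for $\mathcal X$ and put $\Phi_j=\sum_x\operatorname{dist}(x_j,\mathbf C^*)^2$. The optimal cost of a node's input is at most its cost with respect to $\mathbf C^*$. For SEED and MEAN, applying (F1) at every node of level $j$ therefore gives
$$\mathbb E\sum_x\|x_j-x_{j-1}\|^2\le\alpha_K\,\mathbb E\Phi_{j-1},\qquad 1\le j\le h.$$

Hence $\mathbb E\Phi_j\le\omega\,\mathbb E\Phi_{j-1}$ for $j<h$, with $\omega=2+2\alpha_K$. For SEED, Theorem 4.2 also allows $\omega=O(d)$, so we may take $4\le\omega=O(D)$. By Minkowski's inequality,
$$\mathbb E\phi_f\le\Bigl(\sum_{j=1}^h\sqrt{\alpha_K\omega^{j-1}\Phi_0}\Bigr)^2\le4\alpha_K\,\omega^{h-1}\Phi_0 .$$
This proves the first two upper bounds. The third follows from Theorem 5.1 and (F1).

For the remark, take $h=2$. Rounding adds a move of total squared length at most $nd\gamma^2$, and raises $\Phi_1$ to at most $2\Phi_1+2nd\gamma^2$. Thus $\mathbb E\phi_f\le3\bigl(\alpha_K\Phi_0+nd\gamma^2+2\alpha_K(\omega\Phi_0+nd\gamma^2)\bigr)$.

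### A.2 Lower Bounds

All three instances use at most $K$ *sites*. These are closed unit balls whose centers are spaced $10K+2$ apart on a line. Their union has diameter at most $\Delta=K(10K+2)$.

We place $K$ *anchors* in the sites, at least one in each, at pairwise distances at least $1$. A *pair site* contains exactly two anchors, at distance $1/2$ on opposite sides of its center.

At a given node, each site is declared *light* or *heavy*, and at least one is heavy. The node's input consists of a nonempty multiset $\mathcal Y$ together with *clean data*: $M$ copies of each light anchor and $M'$ copies of each heavy anchor, where
$$M=100K\Delta^2|\mathcal Y|,\qquad M'=100K^2\Delta^2M.$$

A run is *regular* if it first seeds all heavy anchors, then one anchor in each light site, and then the remaining anchors. Let $s$ be the length of this third stage. Given $\mathcal P\subseteq\mathcal Y$, a *diversion* is the event that the first departure from a regular run occurs in the third stage and selects a point of $\mathcal P$.

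**Lemma A.1.** Suppose that $\mathcal Y$ lies within the sites and that every point of $\mathcal P$ is at distance at least $1/3$ from all anchors. Then a diversion has probability at least $|\mathcal P|H_s/(50M)$.

*Proof.* Given a regular prefix, the next draw departs from regularity with probability at most $1/(20K)$:

- In the first stage, regular choices have total sampling weight at least $M'$. The others have at most $2KM\Delta^2$.
- In the second stage, regular choices have weight at least $100K^2M$. The others have at most $4KM+|\mathcal Y|\Delta^2\le5KM$.
- In the third stage, with $i$ anchors unseeded, the clean data have weight between $iM$ and $4iM$. The points of $\mathcal Y$ have weight at most $M/(100K)$.

So, for each $1\le i\le s$, the run is still regular when $i$ anchors remain with probability at least $19/20$. It then selects a point of $\mathcal P$ with probability at least $(|\mathcal P|/9)/(5iM)$. Summing these disjoint events over $i$ proves the lemma. ∎

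After a diversion, every site contains a seed. Hence no cell meets two sites, and Lloyd iterations keep each centroid in its own site.

Suppose in addition that all light sites are pair sites and that $\mathcal P$ lies in heavy sites. There are then $s$ light sites, and one of the last $s$ seeds falls elsewhere. So some light site has only one seed and forms a single cell; we say that it *collapses*. Its clean points contribute at least $M/2$ to $\phi_f$. If the node is the root, they also contribute at least $M/2$ to $\phi_c(\mathcal X;\mathbf C_s)$.

**The tree.** Take a path $\nu_1,\dots,\nu_h$ ending at the root. The client $\nu_1$ holds clean data and a single stray point, which forms $\mathcal Y_1$. For $j\ge2$, node $\nu_j$ receives the summary $\mathcal Y_j$ of $\nu_{j-1}$. It also receives clean data from a new client, through a chain of relay nodes. Clean data have $K$ locations, so they arrive unchanged.

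Summaries preserve size, so $|\mathcal Y_j|$ and the multiplicities $M_j,M_j'$ are deterministic. The total size is $K^{O(h)}$. The stray point will be within distance $1$ of an anchor, so $0<\phi_c^*(\mathcal X)\le1$. Put $k=\lfloor K/4\rfloor$, and note that $H_k\ge\ln(K/4)\ge(\ln K)/3$.

**SEED.** For a unit vector $v$, the cap $\{x:\langle x,v\rangle\ge1/2\}$ occupies at most a fraction $e^{-d/8}$ of the unit sphere (Ball, 1997, Lemma 2.2). A maximal family of unit vectors at pairwise distances greater than $1$ therefore has at least $e^{d/8}$ members.

Use $m=\min\{\lfloor K/2\rfloor,\lceil e^{d/8}\rceil\}$ such vectors as the anchors of a site centered at the origin. Put the stray point at the origin. The other anchors form at least $k$ pair sites, plus one always-heavy singleton site if parity requires it.

Let $\mathcal P_j$ consist of the copies of the origin in $\mathcal Y_j$. At levels $j<h$, make only the origin's site light. A diversion then seeds the origin and all anchors but one. The missing anchor lies in the origin's site, and its unique nearest seed is the origin, so $|\mathcal P_{j+1}|\ge M_j$. Applying Lemma A.1 conditionally on $\mathcal Y_j$ gives
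$$\mathbb E|\mathcal P_{j+1}|\ge\frac{H_{m-1}}{50}\,\mathbb E|\mathcal P_j|.$$

At the root, make only the pair sites light. A diversion causes a collapse, so
$$\mathbb E\,\phi_c(\mathcal X;\mathbf C_s)\ge\frac{H_k}{100}\Bigl(\frac{H_{m-1}}{50}\Bigr)^{h-1}.$$
Since $H_{m-1}\ge\ln m\ge D/8$, the bound follows.

**SAMPLE.** Use the same anchors, stray point and sets $\mathcal P_j$, but make only the pair sites light at every level. Uniform representatives preserve expected multiplicities, so $\mathbb E|\mathcal P_j|=1$ for all $j$. By Lemma A.1, the clean data of each level contribute at least $H_k/100$ to $\mathbb E\phi_f$. Different levels use different data points, so $\mathbb E\phi_f\ge hH_k/100$.

**MEAN.** Use $\lfloor K/2\rfloor$ pair sites, plus an always-heavy singleton site if $K$ is odd. Divide the pair sites into two blocks of at least $k$ sites each. One block is light at odd levels and heavy at even levels, and the other is the reverse. Put the stray point at the center of a pair site that is heavy at level $1$.

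If $\mathcal Y_j$ lies within the sites, let $\mathcal P_j$ consist of its points that lie in sites heavy at level $j$ and are at distance at least $1/3$ from all anchors. Otherwise let $\mathcal P_j=\varnothing$.

After a diversion at level $j<h$, the summary lies within the sites and some light site collapses. The mean of that cell is within $|\mathcal Y_j|/(2M_j)\le1/6$ of the site's center. The site is heavy at level $j+1$, so $|\mathcal P_{j+1}|\ge M_j$. Applying Lemma A.1 at every level gives $\mathbb E\,\phi_c(\mathcal X;\mathbf C_s)\ge\frac12(H_k/50)^h$. ∎

## B Proof of Theorem 4.2

We may assume that $\mathcal X$ has more than $K$ locations. Copies of a point count as distinct elements, so "$c\in\mathbf C_T$" means that this particular copy was drawn.

**Lemma B.1.** Fix $c\in\mathcal X$, numbers $\ell,\eta>0$, and a nonempty $Q\subseteq\mathcal X$ whose points are within distance $2\ell$ of $c$. Let $\mathcal E$ be the event that $c\in\mathbf C_T$, every point of $Q$ is at distance at least $\ell/4$ from $\mathbf C_T$, and $T|Q|\ell^2\ge\eta$. Then
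$$|Q|\cdot\mathbb P(\mathcal E)\le163\,e^{-\eta/32}.$$

*Proof.* Let $\zeta$ be the first time that a point of $Q$ is at distance less than $\ell/4$ from the seeds. For $t<\zeta$ and $z\in Q$,
$$\operatorname{dist}(c,\mathbf C_t)\le\operatorname{dist}(z,\mathbf C_t)+2\ell\le9\operatorname{dist}(z,\mathbf C_t).$$
So, before $\zeta$, the point $c$ is drawn at rate at most $\beta\psi_t(Q)$, where $\beta=81/|Q|$. Define
$$\Lambda_t=\int_0^t\psi_s(Q)\,ds,\qquad J_t=\mathbf 1\{c\in\mathbf C_t\},\qquad F_t=\mathbf 1\{t<\zeta\}\,e^{\Lambda_t/2}(J_t+2\beta).$$

A seed in $Q$ sends $F$ to zero, and only drawing $c$ can make $F$ jump upwards. Its drift before $\zeta$ is therefore at most
$$e^{\Lambda_t/2}\,\psi_t(Q)\Bigl[\tfrac12(J_t+2\beta)-(J_t+2\beta)+\beta\Bigr]\le0.$$
Thus $\mathbb EF_T\le\mathbb EF_0\le1/|\mathcal X|+2\beta\le163/|Q|$. On $\mathcal E$ we have $\Lambda_T\ge T|Q|\ell^2/16\ge\eta/16$, so $F_T\ge e^{\eta/32}$. Markov's inequality completes the proof. ∎

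Write $r(y)=\operatorname{dist}(y,\mathbf C^*)$ and $\Phi=\sum_yr(y)^2$, and let $c(y)$ be the seed to which $y$ is assigned. We must bound $\mathbb E\sum_yr(c(y))^2$, and may ignore points with $r(c(y))=0$. Let $\mathcal A$ be as in Lemma 4.3. For $y\in A\in\mathcal A$, put
$$s_A^2=\frac1{|A|}\sum_{z\in A}r(z)^2,\qquad b(y)=r(y)+2s_A,\qquad \rho(y)=\|y-c(y)\|.$$
Minkowski's inequality gives $\sum_yb(y)^2\le9\Phi$. We divide the points into three classes.

**Near points.** If $\rho(y)\le16b(y)$, then $r(c(y))\le r(y)+\rho(y)\le17b(y)$. These points contribute $O(\Phi)$.

Every other point satisfies $r(c(y))\le r(y)+\rho(y)<2\rho(y)$. It therefore has a unique integer *scale* $j\ge0$ with
$$2^{j-1}r(c(y))\le\rho(y)<2^jr(c(y)).$$
Set $\tau_j=256\,d\,2^j$. A point $y\in A$ of scale $j$ is *on time* if $T\psi_T(A)\le\tau_j$, and *overdue* otherwise.

**On-time points.** At scale $j$ we have $r(c(y))^2\le4^{1-j}\rho(y)^2$. By Lemma 4.3, these points contribute in expectation at most
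$$\sum_{j\ge0}4^{1-j}\,O(\tau_j)\,\Phi=O(d)\,\Phi .$$

**Overdue points.** For each $c\in\mathcal X$ with $r(c)>0$ and each $j\ge0$, put $\ell=2^jr(c)$. Fix an $(\ell/16)$-net of the ball $B(c,\ell)$ with at most $33^d$ points. For each net point $v$, let $Q_{c,j,v}=\mathcal X\cap B(v,\ell/8)$, discarding empty sets. These sets are deterministic. Let $\mathcal E_{c,j,v}$ be the event of Lemma B.1 for $c$, $\ell$, $Q_{c,j,v}$ and $\eta=\tau_j/2$.

Suppose that $y\in A$ is overdue, with scale $j$ and seed $c$, so that $\ell/2\le\rho(y)<\ell$. Choose a net point $v$ within $\ell/16$ of $y$, and let $Q=Q_{c,j,v}$. Then $y\in Q$, and we claim that $\mathcal E_{c,j,v}$ occurs.

First, every point of $Q$ is within $3\ell/16$ of $y$. It is therefore at distance at least $5\ell/16$ from $\mathbf C_T$.

Second, by Markov's inequality, at least $3|A|/4$ points $z\in A$ have $r(z)\le2s_A$. They lie within $b(y)<\ell/16$ of $y$, so $|Q|\ge3|A|/4$. Consequently,
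$$\psi_T(A)\le\sum_{z\in A}\bigl(r(z)+r(y)+\rho(y)\bigr)^2\le|A|\bigl(s_A+r(y)+\rho(y)\bigr)^2\le|A|\Bigl(\frac{17\ell}{16}\Bigr)^2\le2|Q|\ell^2 .$$
Since $y$ is overdue, $T|Q|\ell^2\ge\tau_j/2$. This proves the claim.

By Lemma B.1, the overdue points contribute in expectation at most
$$\sum_{c,j,v}r(c)^2\,|Q_{c,j,v}|\,\mathbb P(\mathcal E_{c,j,v})\le163\,\Phi\sum_{j\ge0}\bigl(33\,e^{-4\cdot2^j}\bigr)^d\le163\,\Phi .$$
Adding the three contributions proves the theorem. ∎

## C Proof of Lemma 4.3

Discard centroids whose clusters are empty. Let $\mu_A\in\mathbf C^*$ be the centroid serving cluster $A$. Put $\Phi_A=\phi_c(A;\mathbf C^*)\ge\operatorname{Var}(A)$ and $\Phi=\sum_A\Phi_A$.

A cluster is *covered* once it contains a seed. A seed is *wasted* if it falls in a cluster that is already covered. Let $N_t$ count the wasted seeds up to time $t$, and let $u$ be the number of uncovered clusters at time $T$. There are at most $K$ clusters, so $u\le N_T$.

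For any $P\subseteq\mathcal X$, define $g_t(P)=8\operatorname{Var}(P)$ until $P$ receives a seed. From then on, let $g_t(P)$ equal the cost of $P$ immediately after that first seed. By (F2), the single jump of $g_t(P)$ has nonpositive conditional mean. After the jump, $\psi_t(P)\le g_t(P)$.

Let $G=\sum_Ag_\infty(A)$. Let $W_t$ be the total cost of the covered clusters, which is also the rate of wasted seeds. Then
$$W_t\le G\quad\text{for all }t,\qquad \mathbb EG\le8\Phi. \tag{1}$$
In particular, covered clusters contribute at most $8\Phi$ to the lemma. It remains to treat the uncovered ones.

### C.1 At Least Two Uncovered Clusters

We may generate the process as follows. Draw in advance the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Produce the $i$-th wasted seed when $\int_0^tW_s\,ds$ reaches $\Gamma_i$, choosing it from the covered clusters in proportion to cost. Points of uncovered clusters become seeds at their usual rates, using fresh randomness. By memorylessness, this gives the correct law.

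Conditioning on $\Gamma=(\Gamma_i)_i$ does not change the rates inside uncovered clusters. So (F2) still applies to the first seed of each cluster, and $\mathbb E[G\mid\Gamma]\le8\Phi$.

Let $\Xi=\sup_{i\ge2}i/\Gamma_i$. Since $\mathbb P(\Gamma_i\le s)\le s^i/i!$, for $x\ge2e$ we have
$$\mathbb P(\Xi>x)\le\sum_{i\ge2}(e/x)^i\le2e^2/x^2 .$$
Hence $\mathbb E\Xi\le3e$.

If $u\ge2$, then $N_T\ge2$ and $\Gamma_{N_T}\le\int_0^TW_s\,ds\le GT$. Each uncovered cluster counted in the lemma costs at most $\tau/T$. Together they therefore cost at most $\tau N_T/T\le\tau G\Xi$, whose expectation is at most $24e\,\tau\Phi$.

### C.2 Exactly One Uncovered Cluster

This case needs a separate argument because $\mathbb E[1/\Gamma_1]=\infty$. It can occur only if there are at least two clusters. Let $\delta_A$ be the distance from $\mu_A$ to the nearest other centroid, and put $\theta_A=|A|\delta_A^2$. Set
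$$a=1088\,\tau,\qquad p=1+\lceil ae^a\rceil .$$
Let $\mathcal F$ consist of the $8(p+1)$ clusters with the smallest $\theta_A$, or of all clusters if there are fewer. Then $H_{|\mathcal F|}=O(\tau)$.

**The uncovered cluster lies in $\mathcal F$.** Let $v_t$ be the number of uncovered clusters in $\mathcal F$. Let $V_t$ be their average cost, with $V_t=0$ if there are none.

Costs only decrease. When one of these clusters becomes covered, it is chosen in proportion to its cost, so its expected cost is at least the average. Hence $V_t$ is a supermartingale.

Let $\sigma$ be the time of the first wasted seed. In the present case $\sigma\le T$, and the uncovered cluster costs $V_T$. By optional stopping,
$$\mathbb E\bigl[V_T\mathbf 1\{\sigma\le T\}\bigr]\le\mathbb E\bigl[V_{\sigma-}\mathbf 1\{\sigma<\infty\}\bigr]\le\mathbb E\int_0^\infty W_tV_t\,dt .$$
Clusters of $\mathcal F$ become covered at total rate $v_tV_t$. The last expression therefore equals $\mathbb E\sum_tW_{t-}/v_{t-}$, summed over their positive covering times. By (1), this is at most $8\Phi H_{|\mathcal F|}=O(\tau)\Phi$.

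**The uncovered cluster $A$ lies outside $\mathcal F$.** Now $|\mathcal F|=8(p+1)$. Put $\theta=\max_{B\in\mathcal F}\theta_B$ and $\lambda=\theta+\Phi$. Outcomes with $\psi_T(A)\le\Phi$ contribute at most $\Phi$, so assume $\psi_T(A)>\Phi$.

Every seed belongs to another cluster, and so is at distance at least $\delta_A/2$ from $\mu_A$. Thus $\delta_A/2\le\operatorname{dist}(y,\mathbf C_T)+\|y-\mu_A\|$ for all $y\in A$. Squaring and summing gives $\theta\le\theta_A\le8\psi_T(A)+8\Phi$, and hence $\lambda\le17\psi_T(A)$.

If $A$ is counted in the lemma, it follows that $T\le t_0:=17\tau/\lambda$. It therefore suffices to prove
$$\mathbb E\Bigl[\frac1T\,\mathbf 1\{u=1,\ T\le t_0\}\Bigr]\le32\,\Phi. \tag{2}$$
We show that many pairs of clusters are cheap to merge, and that it is unlikely for nearly all of them to be fully covered so early.

*Step 1: disjoint pairs.* Call two clusters $B,B'$ *admissible* if
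$$\min\{|B|,|B'|\}\,\|\mu_B-\mu_{B'}\|^2\le4\theta .$$
Take a maximal family of disjoint admissible pairs, and let $m$ be its size. We claim that $m\ge2(p+1)$.

Otherwise, more than $2m$ clusters of $\mathcal F$ are unmatched. Each is admissible with the cluster of its nearest other centroid, so that neighbor is among the $2m$ matched clusters. Hence two unmatched clusters $B,B'\in\mathcal F$ share a neighbor. They satisfy
$$\min\{|B|,|B'|\}(\delta_B+\delta_{B'})^2\le2\theta_B+2\theta_{B'}\le4\theta,$$
so they are admissible. This contradicts maximality.

Fix $2(p+1)$ of the pairs and divide them into two groups of $p+1$. Identify each pair with the union $P$ of its two clusters. Serving $P$ from the centroid of its larger cluster shows that $\operatorname{Var}(P)\le2\Phi+8\theta\le8\lambda$.

*Step 2: a product supermartingale.* Fix $t>0$. Call a pair *complete* once both of its clusters are covered. Let $N_s(B)$ count the wasted seeds in cluster $B$. For $0\le s\le t$, define
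$$Y_s(P)=\begin{cases}1,&P\text{ is complete at time }s,\\1-e^{-(t-s)g_s(P)},&\text{otherwise,}\end{cases}\qquad Z_s(B)=N_s(B)+(t-s)\,g_s(B).$$

Both processes have nonpositive drift:

- Before the set in question has a seed, both are nonincreasing in time. Their jump at its first seed has nonpositive mean, by (F2) and, for $Y$, concavity in $g$.
- Once $P$ has a seed but is incomplete, $g=g_s(P)$ is constant and $Y$ has derivative $-ge^{-(t-s)g}$. It jumps by $e^{-(t-s)g}$ at rate at most $g$.
- Once $B$ is covered, $Z$ has derivative $-g_s(B)$. It jumps by $1$ at rate at most $g_s(B)$.

Take a cluster $B$ and any $p$ of the fixed pairs that do not contain $B$. A seed changes at most one factor of $Z_s(B)\prod_PY_s(P)$, so this product also has nonpositive drift. For the same reason, the draw at time $0$ does not raise its expectation above its value with no seeds. With $q(t)=1-e^{-64\lambda t}$, we obtain
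$$\mathbb P\bigl(N_t(B)\ge1\text{ and these }p\text{ pairs are complete at time }t\bigr)\le8t\,\Phi_B\,q(t)^p .$$

If $u=1$ and $T\le t$, then by time $t$ some cluster $B$ contains a wasted seed and one of the two groups is entirely complete. For each $B$ and each group, fix $p$ pairs of the group that avoid $B$. A union bound gives
$$\mathbb P(u=1,\ T\le t)\le16\,t\,\Phi\,q(t)^p. \tag{3}$$

*Step 3: summing over time scales.* Let $t_i=2^{-i}t_0$. Since $64\lambda t_0=a$ and $p-1\ge ae^a$,
$$q(t_i)^p\le2^{-i}a\,(1-e^{-a})^{p-1}\le2^{-i}ae^{-a}.$$
Split the expectation in (2) according to $t_{i+1}<T\le t_i$. By (3), it is at most
$$\sum_{i\ge0}\frac2{t_i}\cdot16\,t_i\,\Phi\,q(t_i)^p\le64\,ae^{-a}\,\Phi\le32\,\Phi .$$
This proves (2), and with it the lemma. ∎

## D Proof of Theorem 5.1

Define $\Phi_j$ as in Appendix A.1. Given the cells, replacing each cell by copies of a uniform member preserves the expectation of any sum over points. Hence $\mathbb E\Phi_j=\phi_c^*(\mathcal X)$ for all $j<h$. Consequently, the cells of each level $j<h$ have expected total variance at most $\alpha\phi_c^*(\mathcal X)$. Likewise, the root has expected cost at most $\alpha'\phi_c^*(\mathcal X)$ on its input.

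A *bundle* of level $j$ is the multiset of original data points that pass through one cell of level $j$. Bundles of level $0$ are single points, each its own representative. Coincident points are kept together, so every bundle is a union of bundles from the previous level.

For a bundle $B$ with representative $v_B$, put
$$e_B=\operatorname{mean}(B)-v_B,\qquad\Psi(B)=\operatorname{Var}(B)+2|B|\,\|e_B\|^2 .$$

Suppose that a cell $S$ merges bundles $B_i$, with sizes $n_i$, representatives $v_i$ and errors $e_i$, into a bundle $B$. Let $\bar v$ and $\bar e$ be the averages of the $v_i$ and $e_i$ with weights $n_i$. Then $\operatorname{Var}(S)=\sum_in_i\|v_i-\bar v\|^2$, and
$$
\begin{aligned}
\operatorname{Var}(B)&=\sum_i\operatorname{Var}(B_i)+\sum_in_i\|(v_i-\bar v)+(e_i-\bar e)\|^2\\
&\le\sum_i\operatorname{Var}(B_i)+2\operatorname{Var}(S)+2\sum_in_i\|e_i\|^2-2|B|\,\|\bar e\|^2 .
\end{aligned}
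$$

The new representative $v_B$ has mean $\bar v$, and $e_B=\bar e+(\bar v-v_B)$. Taking the expectation over this draw,
$$\mathbb E\bigl[2|B|\,\|e_B\|^2\bigr]=2|B|\,\|\bar e\|^2+2\operatorname{Var}(S).$$
Adding the last two displays cancels the terms in $\bar e$ and gives
$$\mathbb E\Psi(B)\le\sum_i\Psi(B_i)+4\operatorname{Var}(S).$$

The total potential is zero at level $0$. Its expectation at level $h-1$ is therefore at most $4(h-1)\alpha\,\phi_c^*(\mathcal X)$. Finally, if the root assigns bundle $B$ to centroid $c$, then
$$\sum_{x\in B}\|x-c\|^2=\operatorname{Var}(B)+|B|\,\|e_B+v_B-c\|^2\le\Psi(B)+2|B|\,\|v_B-c\|^2 .$$
Summing over the bundles of level $h-1$ and taking expectations proves the theorem. ∎

## E Proof of Lemma 5.2

A seeding draw conditioned on avoiding $\mathcal X_R$ is a seeding draw from the remaining data. So the updated seed sequence has the law of a fresh run, as in Lemma 5.1 of Pan et al. (2023).

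Now condition on the old and new seed sequences. In Step 1, the representatives are independent and uniform by construction. In Step 2, each cell $S$ becomes $S\setminus\mathcal X_R$, which still contains its seed. A surviving representative is uniform on this set, and so is a redrawn one, independently across cells.

The client's state therefore has the law of a retrained client. Subtrees that do not contain the client are independent of it and unaffected by the removal, and its ancestors are recomputed afresh. The whole tree thus has the same law as after retraining. ∎
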